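\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ub}{\overline{u}}
\newcommand{\dav}{d_{\mathrm{av}}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\srel}{\overset{\bullet}{s}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof, with One Correction, of the Theorem Justifying a Range-Based Algorithm for Bypassing a Moving and Deforming Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Wang, Matveev, and Savkin on a differential drive robot that bypasses a moving and deforming obstacle using only the distance to it and the rate of that distance. Under their assumptions on the obstacle, the initial turn, and the controller parameters, the robot keeps a safety margin, converges to the prescribed distance, and eventually overtakes the nearest boundary point. The proof needs one Hessian and one monotone function, and no theory of sliding modes. There is one proviso. If the controller is activated exactly on its switching surface with the obstacle on the right, the motion need not be unique, and the solution has to be specified; the one that stays on the surface always works. An example shows that the theorem is false without such a proviso.
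\end{abstract}

\section{Introduction}

A robot that shares its workspace with moving bodies must keep clear of them. Global planners do this with a model of the whole scene \cite{Lat}. Local planners, such as the dynamic window \cite{FBT} and velocity obstacle \cite{FS} methods, look only a short way ahead, but still use the geometry or the velocities of nearby bodies.

Reactive controllers turn the current readings directly into a control. For a robot that senses only the distance to the obstacle and its rate, a sliding mode controller was justified in \cite{MTS}, and deforming obstacles were treated in \cite{MWS}. Wang, Matveev, and Savkin \cite{WMS} considered a differential drive robot whose speed depends on the distance; see also \cite{Wang}. Their Theorem~1 asserts safety and convergence when the obstacle is smooth, its motion is within the maneuvering capacity of the robot, there is room for an initial turn, and the controller is suitably tuned.

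The proof in \cite{WMS} rests on five lemmas. Two are quoted from \cite{MWS}. They obtain the derivatives of the distance through the rotation rate of the Frenet frame of the deforming boundary. The other three split the switching surface $S=0$ into a sliding part and a repelling part, analyze the sliding motion, and show that it begins.

In this note, the theorem is deduced from two observations, both proved in full.
\begin{enumerate}
\item The distance is the minimum over $s$ of a function $F(s,t)$. So its second derivative, which contains the long expression in the hypotheses, is just $F_{tt}-F_{st}^2/F_{ss}$. The moving frame is never differentiated.
\item Near a zero of $S$, the function $|S|$ is monotone in time, in a direction set by the side on which the obstacle lies. Read backwards in time, this identifies the side at the end of the initial turn. Read forwards, it keeps $S$ at zero. The control applied on the surface never enters, so nothing about sliding modes has to be imported.
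\end{enumerate}

The division of the maneuver into a turn and a motion on the surface, the estimate on the surface, and the count of revolutions during the turn are taken from \cite{WMS}. Differentiating a minimum by the implicit function theorem is classical \cite{Fia}; see \cite{Mat} for a recent use in collision detection. The use of $|S|$ as a Lyapunov function is standard in sliding mode control \cite{Utk}.

The original statement needs one correction. When the controller is activated with $S=0$ and the obstacle on the right, several solutions may exist, and one of them may hit the obstacle. For this start, which \cite{WMS} dismisses as impossible, we prove the conclusions for specified solutions. For every other start we prove them for all solutions. The assumptions on the obstacle and the range of the parameters are unchanged.

Sections~\ref{s2}--\ref{s5} restate the setting and the theorem, and Section~\ref{s6} contains the proofs.

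\section{System Model and Problem Statement}\label{s2}

The position $r\in\mathbb{R}^2$ and the heading $\theta$ of the robot obey
\begin{equation}\label{model}
\dot r=\vec v:=v(\cos\theta,\sin\theta)^\top,\qquad \dot\theta=u,\qquad |v|+L|u|\le V .
\end{equation}
Here $v$ and $u$ are the controls, $2L$ is the length of the axle, and $V$ is the top speed of a wheel. The obstacle occupies a set $D(t)\subset\mathbb{R}^2$. The robot measures $d(t):=\operatorname{dist}[r(t),D(t)]$ and $\dot d(t)$. It must keep $d$ above a margin $\dsafe>0$ and should bypass the obstacle at a distance $d_0>\dsafe$.

\section{The Navigation Algorithm}\label{s3}

Given $\gamma,\delta>0$, put
\[
v_*:=\gamma\delta,\qquad \chi(z):=\max\{-v_*,\min\{\gamma z,v_*\}\},\qquad S:=\dot d+\chi(d-d_0).
\]
The avoidance law is
\begin{equation}\label{law}
u=\frac{V-v}{L}\,\sgn S,\qquad v=\Upsilon(d).
\end{equation}
The smooth function $\Upsilon:[0,\infty)\to(0,V)$ equals $v_0$ for $d\le d_0^\Upsilon$ and equals a cruise speed $v_{\mathrm{cr}}>v_0$ for $d\ge d_{\mathrm{cr}}$, where $d_0<d_0^\Upsilon<d_{\mathrm{cr}}$. We write $\ub:=(V-v_0)/L$.

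A threshold $\dav\in(d_0,d_0^\Upsilon]$ is fixed. The robot starts with $d\ge\dav$ and goes straight, with $u=0$ and $v=\Upsilon(d)$. The law \eqref{law} is activated at the first time $t_a$ when
\begin{equation}\label{switch}
d\le\dav\quad\text{and}\quad S\le0 .
\end{equation}
The full algorithm of \cite{WMS} also has a rule for resuming the straight motion towards a target. That rule plays no part in the theorem.

By a \emph{solution} for $t\ge t_a$ we mean a motion \eqref{model} with Lipschitz $\theta$ and $v=\Upsilon(d)$ such that the formula for $u$ in \eqref{law} holds almost everywhere on the set where $S\neq0$. This includes the solutions in Filippov's sense \cite{Fil}.

\section{Main Assumptions}\label{s4}

\begin{assumption}\label{a1}
$D(t)=\Phi(D_*,t)$, where $D_*$ is a compact domain with smooth boundary and $\Phi$ is smooth. On a neighborhood of $D_*$, each map $\Phi(\cdot,t)$ is injective and has positive Jacobian determinant.
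\end{assumption}

We use the following notation at a point of $\partial D(t)$:
\begin{itemize}
\item $\vec T$ is the unit tangent that has $D(t)$ on its left, and $\vec N$ is the inward unit normal; the subscripts $T,N$ denote components along them;
\item $\kappa$ is the curvature, positive on convex parts;
\item $\vec V$ and $\vec A$ are the velocity $\Phi_t$ and the acceleration $\Phi_{tt}$ of the material point located there;
\item $\sigma:=\langle \vec V'_r\vec T;\vec N\rangle$ is the normal component of the derivative of $\vec V$ along the boundary.
\end{itemize}
For such a point and a distance $d$, put
\begin{gather*}
\cA(\xi):=A_N+\frac{2\sigma\xi+\kappa\xi^2-d\sigma^2}{1+\kappa d},\qquad
W(z):=\sqrt{v_0^2-(V_N+z)^2},\\
\Omega(z):=v_0+L\max_{\pm}\frac{|\cA(-V_T\pm W(z))|}{W(z)} .
\end{gather*}

\begin{assumption}\label{a2}
The quantities $V_N,V_T,A_N,\sigma,\kappa$ are bounded on $\partial D(t)$ uniformly in $t$.
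\end{assumption}

A \emph{launching motion} is a clockwise circular motion with $v\equiv v_0$ and $u\equiv-\ub$ that begins at the distance $\dav$ from the obstacle.

\begin{assumption}\label{a3}
There are $v_0\in(0,V)$, $\lambda_v,\lambda_a\in(0,1)$, $\varepsilon_v>0$, and $d_\pm$ with $\dsafe<d_-<d_0<d_+$ for which the following holds.
\begin{enumerate}
\item[\rm(i)] Let $d\in[d_-,d_+]$. A point at the distance $d$ from $D(t)$ has a unique nearest point $r_*\in D(t)$, and $1+\kappa d>0$ there. Also $\liminf_{t\to\infty}\inf_{\partial D(t)}(1+\kappa d)>0$, and at all times and boundary points
\begin{equation}\label{bounds}
|V_N|\le\lambda_v v_0,\qquad \Omega(0)\le\lambda_aV,\qquad W(0)\ge|V_T+d\sigma|+\varepsilon_v .
\end{equation}
\item[\rm(ii)] Every launching motion has $d(t)\in[d_-,d_+]$ during its first one and a half turns.
\item[\rm(iii)] For every launching motion there is $\Delta\in[2\pi/\ub,3\pi/\ub]$ such that the net clockwise rotation of $r-r_*$ over the first $\Delta$ units of time is at most $\ub\Delta-2\pi$.
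\end{enumerate}
\end{assumption}

These are Assumptions 1, 2, and 5 of \cite{WMS}. The last of them incorporates Assumptions 3 and 4 of that paper, which are written out in (i). By (ii), $\dav\le d_+$, so
\[
J:=[d_-,\dav]\subset[d_-,d_+].
\]

Along the path of the robot, all boundary quantities are evaluated at the nearest point $r_*(t)$. We put $w:=\langle\vec v;\vec T\rangle$ and $v_N:=\langle\vec v;\vec N\rangle$. The obstacle is on the left of the robot if $w>0$ and on its right if $w<0$. The speed $\srel$ of $r_*$ relative to the boundary is defined by $\dot r_*=\vec V+\srel\,\vec T$. The robot \emph{overtakes} the nearest boundary point if $w\srel>0$.

\section{Choice of the Controller Parameters and the Main Result}\label{s5}

Fix $\eta_v,\eta_a>0$ with $\lambda_v+\eta_v<1$ and $\lambda_a+\eta_a<1$, and fix $z_*>0$ such that
\begin{equation}\label{zstar}
\Omega(z)<(\lambda_a+\eta_a)V\qquad\text{for }|z|\le z_*
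\end{equation}
at all times, boundary points, and $d\in[d_-,d_+]$. Assumption~\ref{a2} and the lower limit in (i) serve in \cite{WMS} to provide such a $z_*$ by uniform continuity. They are not used again.

\begin{theorem}[{cf.\ \cite[Theorem 1]{WMS}}]\label{main}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold, let the controller use the speed $v_0$ of Assumption~{\rm\ref{a3}}, and let
\begin{equation}\label{tune}
v_*\le\min\{\eta_vv_0,z_*\},\qquad
\lambda_a+\eta_a+\frac{\gamma Lv_*}{v_0(V-v_0)\sqrt{1-(\lambda_v+\eta_v)^2}}<1 .
\end{equation}
Suppose that the law \eqref{law} is activated at $t_a$ and drives the robot from then on. Let $t_0\le t_a$ be the last time up to $t_a$ when $d=\dav$. Consider any solution, with the following proviso:
\begin{itemize}
\item[\rm(P)] if $S(t_a)=0$ and $w(t_a)<0$, then either the solution stays on $S=0$, or $d(t_a)=\dav$ and $S<0$ immediately after $t_a$.
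\end{itemize}
Then $d(t)>\dsafe$ at all times, $d(t)\in J\subset[d_-,d_+]$ for $t\ge t_0$, and $d(t)\to d_0$, $\dot d(t)\to0$ as $t\to\infty$. From some time on, the robot overtakes the nearest boundary point.
\end{theorem}

\begin{remark}\label{rem}
The proviso only selects among solutions and excludes no initial state: \emph{a solution staying on $S=0$ always exists when $S(t_a)=0$.} It is absent from \cite{WMS}, where the proof of Lemma~6 rules out an arrival at $S=0$, $w<0$ because that part of the surface repels. However, it repels under \eqref{law}, whereas before $t_a$ the robot goes straight. Such arrivals do occur, and \emph{without {\rm(P)} the theorem fails even for a disc at rest, for departures to either side of the surface.} Both claims are verified at the end of Section~\ref{s6}.
\end{remark}

\begin{remark}
Reflection of the plane gives the theorem for the law \eqref{law} with the opposite sign of $u$. One replaces ``clockwise'' by ``counterclockwise'' and $u\equiv-\ub$ by $u\equiv\ub$ in Section~\ref{s4}, and $w<0$ by $w>0$ in (P).
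\end{remark}

\section{Proofs of the Results}\label{s6}

The formulas in the first lemma are those of \cite{MWS}, as quoted in \cite{WMS}. The lemma applies to every motion considered above, since each has a locally Lipschitz velocity.

\begin{lemma}\label{kin}
Let $d(\tau)\in[d_-,d_+]$. Near $\tau$, the point $r_*(t)$ is unique and of class $C^1$, the function $\dot d$ is Lipschitz, and with $\xi:=w-V_T$ and $b:=\cA(\xi)-v_N\dot v/v$,
\begin{equation}\label{der}
\dot d=V_N-v_N,\qquad \srel=\frac{\xi-d\sigma}{1+\kappa d},\qquad \ddot d=b-uw\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Let $c(s)$ be a regular, positively oriented local parametrization of $\partial D_*$, and put
\[
q(s,t):=\Phi[c(s),t]-r(t),\qquad F(s,t):=\|q(s,t)\| .
\]
At a nearest point we have $F_s=0$ and $q=d\vec N$, and there the norm has gradient $\vec N$ and Hessian $\vec T\vec T^\top/d$. Take $s$ to be the arc length of $\partial D(t)$ at the instant under consideration. Then $q_s=\vec T$ and $q_t=\vec V-\vec v$, and the chain rule gives
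\[
F_t=V_N-v_N,\qquad F_{ss}=\kappa+\frac1d,\qquad F_{st}=\sigma-\frac{\xi}{d},\qquad
F_{tt}=A_N-\langle\ddot r;\vec N\rangle+\frac{\xi^2}{d},
\]
the last wherever $\ddot r$ exists.

By compactness and the uniqueness of $r_*(\tau)$, the nearest points at times close to $\tau$ are close to $r_*(\tau)$. Since $F_s$ is $C^1$ and $F_{ss}>0$, the implicit function theorem shows that they form a single $C^1$ branch $s(t)$. Differentiating $F_s[s(t),t]=0$ and $d=F[s(t),t]$, we get
\[
\srel=-F_{st}/F_{ss},\qquad \dot d=F_t,\qquad \ddot d=F_{tt}-F_{st}^2/F_{ss}.
\]
In particular, $\dot d$ is Lipschitz. These are the formulas \eqref{der}, because $\langle\ddot r;\vec N\rangle=uw+v_N\dot v/v$ by \eqref{model} and
\[
\frac{\xi^2}{d}-\frac{(\xi-d\sigma)^2}{d(1+\kappa d)}=\frac{2\sigma\xi+\kappa\xi^2-d\sigma^2}{1+\kappa d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{mono}
Let \eqref{tune} hold, and let a solution on $[t_a,\infty)$ have $S(\tau)=0$ and $d(\tau)\in J$. Then $w(\tau)\ne0$, and the function $t\mapsto w(\tau)|S(t)|$ is nonincreasing near $\tau$.
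\end{lemma}

\begin{proof}
At the time $\tau$ we have $v=v_0$, $\dot v=\Upsilon'(d)\dot d=0$, and $|\dot d|=|\chi|\le v_*$. Hence
\[
|w|=W(-\dot d)\ge v_0\sqrt{1-(\lambda_v+\eta_v)^2}>0 .
\]
Put $\lambda:=\lambda_a+\eta_a$. Then \eqref{zstar} gives $|b|\le(\lambda V-v_0)|w|/L\le\lambda\ub|w|$, and \eqref{tune} gives $\gamma|\dot d|<(1-\lambda)\ub|w|$. Adding these, we obtain
\begin{equation}\label{key}
|b|+\gamma|\dot d|<\frac{V-v}{L}\,|w|
\end{equation}
at $\tau$, and so near $\tau$ by continuity.

The function $|S|$ is Lipschitz near $\tau$. Where $S=0$, it has a minimum, so its derivative vanishes whenever it exists. Where $S\ne0$, \eqref{law} and \eqref{der} give, almost everywhere,
\[
\frac{\mathrm d|S|}{\mathrm dt}=-\frac{V-v}{L}\,w+(b+\dot\chi)\sgn S,\qquad |\dot\chi|\le\gamma|\dot d| .
\]
By \eqref{key}, this has the sign of $-w(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
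Before $t_a$, we have $S>0$ whenever $d\le\dav$, and so $\dot d>0$ whenever $d=d_0$. Thus $d\ge d_0$ up to $t_a$, and $d\in J$ on $[t_0,t_a]$. By continuity, $S(t_a)<0$ is possible only if $d(t_a)=\dav$. In view of (P) and Lemma~\ref{mono}, one of the following holds:
\begin{itemize}
\item[(a)] $d(t_a)=\dav$, and $S<0$ immediately after $t_a$;
\item[(b)] $S=0$, $w>0$, and $d\in J$ at the time $t_1:=t_a$;
\item[(c)] $S\equiv0$ from the time $t_1:=t_a$ on, and $d(t_1)\in J$.
\end{itemize}
We show that (a) leads to (b) at a later time $t_1$, that (b) implies (c), and that (c) gives the conclusions.

\emph{From {\rm(a)} to {\rm(b)}.} While $S<0$, the distance decreases whenever $d\ge d_0$. So $d\le\dav$, $v=v_0$, and the robot performs a launching motion. By (iii), within one and a half turns of that motion $\vec v$ makes a full revolution relative to $r-r_*=-d\vec N$. Hence $\vec v=-v_0\vec N$ at some instant, and then
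\[
S=V_N+v_0+\chi\ge(1-\lambda_v-\eta_v)v_0>0 .
\]
So $S$ has a first zero $t_1>t_a$ before that instant, and $d\in J$ on $[t_a,t_1]$ by (ii). Since $|S|>0=|S(t_1)|$ just before $t_1$, Lemma~\ref{mono} forces $w(t_1)>0$.

\emph{From {\rm(b)} to {\rm(c)}.} As long as $S$ remains zero,
\begin{equation}\label{ode}
\dot d=-\chi(d-d_0).
\end{equation}
So $d$ moves monotonically towards $d_0$ and stays in $J$, and $w$, which cannot vanish by Lemma~\ref{mono}, stays positive. If this interval of time had a finite right end, $|S|$ would be nonincreasing near that end by Lemma~\ref{mono}, and so would vanish beyond it. Thus $S\equiv0$ on $[t_1,\infty)$.

\emph{From {\rm(c)} to the conclusions.} By \eqref{ode}, $d$ stays in $J$, and $|d-d_0|$ decreases at the rate $v_*$ while it exceeds $\delta$ and exponentially afterwards. So $d\to d_0$ and $\dot d\to0$. The function $\sqrt{v_0^2-x^2}$ is uniformly continuous, so $|w|=W(-\dot d)>W(0)-\varepsilon_v\ge|V_T+d\sigma|$ for large $t$. Then $\srel=(w-V_T-d\sigma)/(1+\kappa d)$ has the sign of $w$.
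\end{proof}

The theorem is now proved. What follows concerns only the correction to the original statement.

\begin{proof}[Verification of Remark~\ref{rem}]
\emph{Existence.} With $r$ as an extra parameter, the implicit function argument of Lemma~\ref{kin} shows that $r_*$ is smooth in $(r,t)$ near the set where $d\in J$. So the equation
\[
\dot r=n\vec N+\sgn w(t_a)\,\sqrt{v_0^2-n^2}\;\vec T,\qquad n:=V_N+\chi(d-d_0),
\]
has a locally Lipschitz right-hand side there, which equals $\vec v(t_a)$ initially. Its trajectory obeys \eqref{ode}, so it keeps $d\in J$ and exists for all $t\ge t_a$. Differentiating $S\equiv0$ gives $uw=b+\dot\chi$. The estimate \eqref{key} used only $S=0$ and $d\in J$, so $|u|<\ub$, and the trajectory is a solution.

\emph{Failure without {\rm(P)}.} Let $D$ be a disc of radius $\rho=1000$ at rest, centered at the origin. Take
\begin{gather*}
L=v_0=\gamma=\varepsilon_v=1,\quad V=2,\quad \lambda_a=0.6,\quad \lambda_v=\eta_v=\eta_a=z_*=\delta=0.1,\\
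\dsafe=0.5,\quad d_-=1,\quad d_0=1.1,\quad \dav=d_0^\Upsilon=3,\quad d_+=5 .
\end{gather*}
Then $\ub=1$, $\cA(\xi)=\xi^2/(\rho+d)$, and $\Omega\le1.001$. Launching motions trace unit circles, and $r-r_*$ has zero net rotation over one turn. So Assumptions~\ref{a1}--\ref{a3}, \eqref{zstar}, and \eqref{tune} hold.

Let the robot approach along a tangent to the circle $d=d_0$, with the disc on its right. On this line $|\dot d|<0.07$ for $d\le3$. Hence $S>0$ for $1.2\le d\le3$, whereas $S=0$ at the point of tangency. So the law is activated with $S=0$, $d<1.2$, $-0.07<\dot d\le0$, and $w<-0.99$.

Continue with $u\equiv-1$. The robot traces a unit circle whose center $o$ satisfies
\[
\|o\|\le\big(\rho+d-|w|+|\dot d|\big)\big|_{t=t_a}<\rho+0.3,
\]
so this circle enters the disc. While $w<0$, we have $\ddot d=w+w^2/(\rho+d)<0$, and so $\dot d$ and $S$ are negative. When $w$ reaches zero, $r$ is orthogonal to $o-r$, so $\|r\|<\|o\|$ and $d<0.3$. From then on $d<d_0$ and $\dot d<0$ keep $S$ negative. Thus this motion obeys \eqref{law} up to a collision.

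For a departure to the other side, let the robot arrive at $d=3$ with $\dot d=-0.1$ and $w<0$, so that $S=0$. With $u\equiv1$ we have $\ddot d>0$ and $S>0$, and by symmetry the robot returns to $d=3$ with $\dot d=0.1$. As $d_{\mathrm{cr}}\to3$ and $v_{\mathrm{cr}}\to V$, its further path and heading under \eqref{law} tend, on bounded time intervals, to those of a ray along which $d$ increases without bound. So for some admissible $\Upsilon$ the distance exceeds $d_+$.
\end{proof}

\end{document}
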